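# Barren plateaus with frozen non-Clifford gates contain only siloed solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A barren plateau is usually pictured as hiding good solutions in narrow gorges. Nemkov, Kiktenko and Fedorov observed that many gorges are *siloed*, optimizing only a few terms of the loss, and asked whether anything better has to exist. We show that it does not. Take any $n$-qubit circuit with $m$ trainable angles and insert $N\ge n^2$ frozen rotations about random Pauli axes, either with generic angles or as pairs of $T$-type rotations. With high probability, no choice of parameters gives order-one expectation values to more than $(1+m/N)\,\mathrm{polylog}(m+N)$ independent Pauli strings. For random circuits this bound is attained up to logarithmic factors. Thus freezing one percent of the angles leaves only siloed solutions at every polynomial depth, and an extensive energy requires nearly $n$ trainable angles per frozen gate. The proof rests on a large-deviation inequality that extracts up to $n/\mathrm{polylog}(N)$ bits from each random rotation.

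## I. Introduction

A variational quantum algorithm (VQA) minimizes a loss $L(\boldsymbol\phi)=\langle O\rangle_{\boldsymbol\phi}$ over the states $U(\boldsymbol\phi)|0^n\rangle$. Deep unstructured circuits have barren plateaus [1], and all points with an appreciable loss lie in narrow gorges [2]. Like poor local minima [3], this is normally treated as an obstacle to *finding* a good solution. That a deep and expressive circuit *contains* one is often taken for granted. Failures of reachability are known at small depth [4], while the theory of overparameterization typically requires exponentially many parameters [5].

Nemkov, Kiktenko and Fedorov [6] studied gorges in Clifford VQAs, whose constant gates are all Clifford. They identified siloed solutions, which optimize a few Pauli terms and leave the others on their plateaus. They left open whether the landscape must contain anything better, and suggested that with non-Clifford gates it might not.

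We confirm this suggestion for circuits with random non-Clifford rotations, and determine how many terms can be optimized. Call Pauli strings *independent* if no nonempty subset has a product proportional to the identity. They need not commute. Define the *capacity* of a circuit by

$$
\kappa(U)=\max_{\boldsymbol\phi}\ \max_{P_1,P_2,\dots\text{ independent}}\ \sum_i\langle P_i\rangle_{\boldsymbol\phi}^2 . \tag{1}
$$

A circuit that can prepare a stabilizer state has $\kappa\ge n$. For polynomial-size random circuits that interleave $m$ trainable and $N$ frozen non-Clifford rotations, under the conditions of Sec. III B, we prove

$$
\kappa(U)=\tilde\Theta\big(\min\{m/N,\ n\}\big), \tag{2}
$$

where the tilde hides powers of $\log n$. Making the circuit deeper at a fixed ratio $m/N$ therefore changes the capacity by logarithmic factors at most. The upper bound holds for an arbitrary trainable part. In contrast, if the frozen angles are rounded to multiples of $\pi/2$, the same random circuits reach any prescribed stabilizer state.

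The origin of (2) is a counting argument. A frozen rotation leaves $k$ stabilizers intact if it commutes with all of them, which costs $k$ bits to arrange. A trainable angle supplies at most logarithmically many useful bits, so we expect $kN\lesssim m$. The difficulty is to exclude every other strategy, including cancellations between distant non-Clifford gates.

The closest earlier results concern the randomness of such circuits. Random Pauli rotations form unitary designs [7], random circuits are incompressible up to polynomial factors [8], and Baer and Haah proved that the Pauli rotation walk has a constant spectral gap [9]. Li [10] bounded by $e^{-\Omega(N)}$ the probability that $N$ rotations approximate a given unitary. These estimates yield at most a constant number of bits per rotation, which cannot pay for a union bound over the parameters once $m\ge N$. Theorem 1 below gives an exponent per rotation that grows with $k$, almost up to $n$.

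We borrow from Haferkamp [11] the idea of studying moments through diagonal Pauli rotations and counting their large eigenvalues. We also use projection onto well-behaved tuples of basis states, as in [12], an iteration in the style of Nash inequalities [13], and a standard regularization of trees [14].

## II. Frozen gates

### A. Definition and examples

Write $R_Q(\alpha)=e^{-i\alpha Q/2}$. A random Pauli string is uniform among the non-identity strings, with a random sign. We consider circuits

$$
U(\boldsymbol\phi)=V_N(\boldsymbol\phi)\,W_N\cdots V_1(\boldsymbol\phi)\,W_1\,V_0(\boldsymbol\phi). \tag{3}
$$

The blocks $V_j$ contain arbitrary constant unitaries and a total of $m$ trainable gates $e^{-i\phi H/2}$, with $\|H\|\le1$ and $\phi\in[0,2\pi]$.

Throughout, logarithms are binary and $n$ exceeds an absolute constant. In Secs. II and III A we assume $N\ge n^2$ and fix an integer $\ell\ge\log(m+N)$. In particular, $\ell$ is large.

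Appendix A defines a set of *good angles*, depending only on $\ell$. It contains $\pi/3$ and all but a fraction $1/\ell$ of the circle. The *frozen gates* $W_j$ are drawn independently of each other and of the blocks, and each has one of two types.

- **(a)** $W=R_Q(\alpha)$, where $\alpha$ is a given good angle and $Q$ is a random Pauli string.
- **(b)** $W=R_{Q'}(\pi/4)R_Q(\pi/4)$, where $(Q,Q')$ is a uniformly random anticommuting pair.

We call $Q$, or $(Q,Q')$, the *label* of the gate.

Two natural models reduce to (3). In the first, rotations about random axes have their angles frozen at independent values drawn from a fixed density. With high probability, all but a fraction $o(1)$ of these angles are good. In the second, $T$-type rotations $R_Q(\pi/4)$ about random axes occur in groups of two or more. We split each group into adjacent pairs, and each pair anticommutes with probability above $1/2$. In either model we condition on the angles, on which pairs anticommute, and on the axes of the unused rotations. The unused rotations are then absorbed into the $V_j$.

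Single-qubit rotations separated by uniformly random Clifford gates are also covered. Moving the Clifford gates to the end makes the axes independent and random, and a final Clifford gate does not change (1).

### B. Diagonal form

For $z\in\mathbb F_2^n$, let $Z^z=Z^{z_1}\otimes\cdots\otimes Z^{z_n}$ and $\chi_x(z)=(-1)^{x\cdot z}$.

**Lemma 1 (Diagonal form).** *A frozen gate of either type can be sampled as*

$$
W=CG'\,R_{Z^z}(\alpha)\,G^\dagger C^\dagger . \tag{4}
$$

*Here $\alpha$ is a fixed good angle, $G$ and $G'$ are fixed unitaries on the first qubit, $C$ is a uniform Clifford gate, and $z$ is independent and uniform on a set containing at least half of $\mathbb F_2^n$. The label is a function of $(C,z)$. For every state $\psi$ and every label, at least half of the pairs $(C,z)$ with that label satisfy*

$$
\sum_x|\langle x|G^\dagger C^\dagger|\psi\rangle|^4\le 8\cdot2^{-n}. \tag{5}
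$$

*Proof.* By Markov's inequality, it suffices to bound the conditional mean of the left side of (5) by $4\cdot2^{-n}$.

For type (a), take $G=G'=I$, $z\ne0$ and $Q=CZ^zC^\dagger$. The left side of (5) equals $2^{-n}\sum_y\langle CZ^yC^\dagger\rangle_\psi^2$. Given $Q$ and $z$, each string with $y\notin\{0,z\}$ is, up to sign, uniform among $4^n/2-2$ strings. The squared expectations of all Pauli strings sum to $2^n$. Hence the sum over $y$ has mean at most

$$
2+\frac{(2^n-2)2^n}{4^n/2-2}\le4 .
$$

For type (b), let $z'$ be uniform on qubits $2,\dots,n$, and put $Q=CZ_1Z^{z'}C^\dagger$ and $Q'=CX_1Z^{z'}C^\dagger$. On the sector $Z^{z'}=\pm1$, the gate $C^\dagger WC$ acts on the first qubit as $w_\pm=R_{\pm X}(\pi/4)R_{\pm Z}(\pi/4)$. The matrix

$$
w_-^{-1}w_+=R_Z(\pi/4)R_X(\pi/2)R_Z(\pi/4)\in SU(2)
$$

has trace one, so it equals $GR_Z(2\pi/3)G^\dagger$ for some $G$. With $G'=w_-GR_Z(\pi/3)$ we get $w_\pm=G'R_{\pm Z}(\pi/3)G^\dagger$. This is (4) with $\alpha=\pi/3$ and $z=(1,z')$.

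Ignoring the first bit can only increase the collision probability in (5). It is therefore at most $2^{1-n}\sum_y\langle CZ^yC^\dagger\rangle_\psi^2$, with $y$ supported on qubits $2,\dots,n$. For $y\ne0$, the string is uniform among the $4^{n-1}-1$ non-identity strings commuting with $Q$ and $Q'$. These belong to an $(n-1)$-qubit subsystem, so their squared expectations sum to at most $2^{n-1}-1$. The sum over $y$ has mean at most two. ∎

Now take $t$ copies of the system, with basis states labeled by tuples $\mathbf x\in(\mathbb F_2^n)^t$. Averaging conjugation by $R_{Z^z}(\alpha)^{\otimes t}$ over all $z\in\mathbb F_2^n$ multiplies the matrix element $(\mathbf x,\mathbf y)$ by

$$
\mu(\mathbf x,\mathbf y)=\mathbb E_z\exp\Big(-\frac{i\alpha}2\sum_{i=1}^t[\chi_{x_i}(z)-\chi_{y_i}(z)]\Big). \tag{6}
$$

The following lemma is the only place where the choice of angle matters. It is proved in Appendix B.

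**Lemma 2 (Few surviving coherences).** *Let $\alpha$ be good, let $n\le t\le2^\ell$, and let $\tau\ge1$ be an integer. There is a set $\mathcal G_\tau$, containing all but a fraction $2^{-8t}$ of the tuples, such that for every $\mathbf y$,*

$$
\#\{\mathbf x\in\mathcal G_\tau:\ |\mu(\mathbf x,\mathbf y)|>2^{-\tau}\}\le2^{\tau\ell^{17}t}.
$$

### C. Entropy of rare events

**Theorem 1 (Entropy of rare events).** *Fix the unitaries $V_0,\dots,V_N$. Let $E$ be a set of label sequences with probability at least $2^{-hN}$. Then some mixture $\sigma$ of output states with labels in $E$ has von Neumann entropy*

$$
S(\sigma)\ge n-9\ell^{18}(h+\ell). \tag{7}
$$

The linear dependence on $h$ cannot be improved. For example, take type (a) gates and $V_j=I$. Requiring every axis to commute with $Z_1,\dots,Z_k$ costs about $k$ bits per gate and keeps $k$ qubits pure.

*Proof.* We may assume $n>2\ell^{18}$, since otherwise (7) is trivial. Put $\Lambda=2\ell^{17}$ and $t=\lfloor N/(\Lambda\ell)\rfloor$. Then $n\le t\le2^\ell$ and $N/t\le4\ell^{18}$.

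*Step 1: a distribution on $E$.* View $E$ as the set of leaves of its prefix tree. The label set $\mathcal Q_j$ of gate $j$ has at most $2^{4n+2}$ elements.

For $j=N,\dots,1$, sort the nodes at depth $j-1$ by the dyadic interval $[2^a,2^{a+1})$ containing their number of children. There are at most $4n+3$ classes. Keep the class with the most leaves below it, and call its exponent $a_j$. Only whole subtrees are deleted, so deeper levels stay regular.

The final tree has at least $|E|(4n+3)^{-N}$ leaves and at most $\prod_j2^{a_j+1}$. With $K_j=\log|\mathcal Q_j|-a_j\ge0$, this gives

$$
\sum_jK_j\le hN+N\log(8n+6). \tag{8}
$$

Sample a leaf by choosing a uniform child at each step. Given the past, each label then has probability at most $2^{K_j}/|\mathcal Q_j|$. Let $\psi_j$ be the state after $V_j$, and let $\sigma=\mathbb E|\psi_N\rangle\langle\psi_N|$.

After sampling label $j$, also sample $(C,z)$ uniformly among the pairs that have this label and satisfy (5) for $\psi_{j-1}$. By Lemma 1, given the whole past, $(C,z)$ has density at most $2^{K_j+2}$ relative to a uniform Clifford gate and an independent uniform $z\in\mathbb F_2^n$.

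*Step 2: truncated copies.* We construct random vectors $\Psi_j$ close to $\psi_j^{\otimes t}$, starting from $\Psi_0=\psi_0^{\otimes t}$. Define deterministic quantities $\rho_j$ and $D_j$ by

$$
\rho_j=\mathbb E|\Psi_j\rangle\langle\Psi_j|,\qquad \|\rho_j\|_2^2=2^{(D_j-n)t},
$$

where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Thus $D_0=n$.

At step $j$, let $\tau=\lfloor D_{j-1}/\Lambda\rfloor$. If $\tau\le0$, set $\Pi_C=I$. Otherwise, let $\Pi_C$ project onto those basis vectors $(CG)^{\otimes t}|\mathbf x\rangle$ for which $\mathbf x\in\mathcal G_\tau$ and the diagonal entry of $\rho_{j-1}$ is at most $2^{(8-n)t}$. This projector depends on the sampled history only through $C$. Set

$$
\Psi_j=(V_jW_j)^{\otimes t}\,\Pi_C\,\Psi_{j-1}.
$$

Each of the two conditions excludes at most $2^{(n-8)t}$ basis vectors. By (5) and Cauchy–Schwarz,

$$
\|(I-\Pi_C)\psi_{j-1}^{\otimes t}\|^2\le\big(2\cdot2^{(n-8)t}\,(8\cdot2^{-n})^t\big)^{1/2}\le4^{-t}.
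$$

Since projectors are contractions, the errors add. For every history,

$$
\|\Psi_j-\psi_j^{\otimes t}\|\le j\,2^{-t}. \tag{9}
$$

*Step 3: contraction.* Let $g_C$ be the matrix of $\Pi_C\rho_{j-1}\Pi_C$ in the basis above. The density bound from Step 1 gives the operator inequality

$$
0\le\rho_j\le2^{K_j+2}\ \mathbb E_C\big[A_C\,(\mu\circ g_C)\,A_C^\dagger\big],\qquad A_C=(V_jCG')^{\otimes t}.
$$

Here $C$ is uniform and $\circ$ is the entrywise product. It follows that $\|\rho_j\|_2\le2^{K_j+2}\max_C\|\mu\circ g_C\|_2$.

Suppose $\tau\ge1$. Positivity gives $|g_C(\mathbf x,\mathbf y)|^2\le g_C(\mathbf x,\mathbf x)g_C(\mathbf y,\mathbf y)$. We use this for the entries with $|\mu|>2^{-\tau}$. Lemma 2, the bound on the diagonal, and $\operatorname{Tr}g_C\le1$ then give

$$
\|\mu\circ g_C\|_2^2\le4^{-\tau}\|\rho_{j-1}\|_2^2+2^{(\tau\ell^{17}+8-n)t}.
$$

Because $D_{j-1}\ge2\tau\ell^{17}$, the second term is at most the first. Taking logarithms and using $\tau\ge D_{j-1}/\Lambda-1$, we find

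$$
D_j\le\Big(1-\frac2{\Lambda t}\Big)D_{j-1}+\frac{2K_j+7}t. \tag{10}
$$

If $\tau\le0$, the same inequality follows from $|\mu|\le1$ and $D_{j-1}<\Lambda$. Iterating (10) and using (8),

$$
D_N\le ne^{-2\ell}+\frac Nt\big(2h+2\log(8n+6)+7\big)\le8\ell^{18}(h+\ell).
$$

*Step 4: return to one copy.* By (9), the state $\rho_N/\operatorname{Tr}\rho_N$ is within trace distance $\mathcal O(N2^{-t})$ of $\rho=\mathbb E(|\psi_N\rangle\langle\psi_N|)^{\otimes t}$. This distance is $o(1/(nt))$.

The von Neumann entropy is at least minus the logarithm of the purity. Together with Fannes' inequality, this gives $S(\rho)\ge(n-D_N)t-\mathcal O(1)$. Subadditivity gives $S(\rho)\le tS(\sigma)$. Hence $S(\sigma)\ge n-D_N-1$, which proves (7). ∎

## III. Siloed solutions

### A. No solutions beyond the silo

**Theorem 2 (Upper bound on capacity).** *With probability at least $1-2^{-N}$ over the frozen gates, the circuit (3) satisfies*

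$$
\kappa(U)\le\ell^{20}\Big(1+\frac mN\Big). \tag{11}
$$

*Proof.* Let $O=\sum_ia_iP_i$, with independent $P_i$ and a real unit vector $a$. Expand $e^{\beta O}$ in words in the $P_i$. A word is traceless unless every letter occurs an even number of times. In that case its coefficient is nonnegative and its normalized trace is $\pm1$. Therefore

$$
2^{-n}\operatorname{Tr}e^{\beta O}\le\prod_i\cosh(\beta a_i)\le e^{\beta^2/2}.
$$

The Gibbs variational principle, optimized over $\beta>0$, gives $\operatorname{Tr}(\sigma O)\le\sqrt{2(n-S(\sigma))}$ for every state $\sigma$.

Put $k=9\ell^{18}(h+\ell)$. For fixed $\boldsymbol\phi$, Theorem 1 implies

$$
\Pr\big[\langle O\rangle_{\boldsymbol\phi}>\sqrt{2k}\big]<2^{-hN}. \tag{12}
$$

Indeed, every mixture of outputs from this event has $\operatorname{Tr}(\sigma O)>\sqrt{2k}$, and hence entropy below $n-k$.

An independent family has at most $2n$ members, so there are at most $2^{4n^2}$ families. For each one, take a $1/2$-net of unit vectors $a$ of size at most $5^{2n}$. This gives at most $2^{5N}$ observables, each of norm at most $\sqrt{2n}$.

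Discretize each angle with spacing $1/(mn)$. The grid has at most $2^{2\ell m}$ points, and rounding to it changes $\langle O\rangle$ by at most one.

Apply (12) with $h=6+2\ell m/N$ and take a union bound. Except with probability $2^{-N}$, all parameters and all independent families satisfy

$$
\sum_i\langle P_i\rangle_{\boldsymbol\phi}^2\le4(\sqrt{2k}+1)^2=\mathcal O\big(\ell^{19}(1+m/N)\big).
$$

This implies (11) for large $\ell$. ∎

The bound holds over the whole landscape, and the observable may be chosen after the circuit. At any parameter point, all Pauli strings with $|\langle P\rangle|\ge\delta$ are, up to phase, products of at most $\kappa/\delta^2$ of them. In this sense even the global minimum is siloed.

For a physical example, let $O$ be a sum of Pauli strings of bounded weight and bounded coefficients, with each qubit in a bounded number of terms. The terms split into $\mathcal O(1)$ families with disjoint supports, and each family is independent. By Cauchy–Schwarz,

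$$
\max_{\boldsymbol\phi}|L(\boldsymbol\phi)|=\mathcal O(\sqrt{n\kappa}).
$$

At polynomial size, an extensive energy therefore requires $m/N\ge n/\mathrm{polylog}(n)$.

### B. Existence of siloed solutions

To see that (11) is tight, consider a circuit of rotations about independent random Pauli axes. It has $B$ groups of $s$ frozen rotations, with a run of $p$ trainable rotations before, between and after the groups.

**Theorem 3 (Lower bound on capacity).** *There is an absolute constant $c>0$ with the following property. Let $B\ge2n$ and $1\le k\le c\min(p,n)/s$. Fix $k$ independent commuting Pauli strings, with any signs. With probability at least $1-B\,2^{-c\min(p,n)}$, the trainable angles can be set to multiples of $\pi/2$ so that all $k$ strings have expectation value one, whatever the frozen angles are.*

*Proof.* For a Pauli string $Q$, let $\mathcal A_Q$ be the average of the four Clifford rotations $R_Q(j\pi/2)$ in a unitary representation of the Clifford group modulo phases. It is an orthogonal projector. Baer and Haah [9, Theorem 1.3(2)] show that $\mathbb E_Q\mathcal A_Q$ has spectral gap greater than $1/8$ in every finite-dimensional representation. Thus $\mathbb E_Q\|\mathcal A_Qf\|^2\le\frac78\|f\|^2$ for $f$ orthogonal to the invariant vectors.

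Put $\delta=(7/8)^{\lfloor p/2\rfloor/4}$. Let $\mathcal A$ be the product of these projectors over a run of at least $\lfloor p/2\rfloor$ trainable gates. For each such $f$, Markov's inequality gives

$$
\Pr\big[\|\mathcal Af\|>\delta\|f\|\big]\le\delta^2. \tag{13}
$$

Let $\Omega$ be the set of ordered $k$-tuples of independent commuting signed strings. The Clifford group acts transitively on $\Omega$, and $|\Omega|\le2^{(2n+1)k}$. Let $u$ be the uniform distribution on $\Omega$. Norms below are Euclidean.

We propagate a distribution $\nu$ on $\Omega$, starting at the input tuple $(Z_1,\dots,Z_k)$. A trainable run applies $\mathcal A$. At a frozen group, we keep the tuples that commute with all $s$ axes and renormalize. Every tuple in the support then stabilizes the current state for some Clifford choice of the preceding trainable angles.

In each run, apply (13) to $\nu-u$. Apply it also to the centered distribution of each nonempty product of tuple entries, ignoring signs. Except with probability $2^k\delta^2$, we have $\|\mathcal A\nu-u\|\le\delta\|\nu\|$, and each product takes any given value with probability at most $\eta=\delta+2\cdot4^{-n}$.

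Let $Y$ be the mass surviving the next frozen group. Allowing identity axes changes probabilities by at most $s4^{-n}$, and makes $\mathbb EY=2^{-ks}$. Two tuples then survive independently unless their spans intersect nontrivially. Such pairs have total mass at most $4^k\eta$. By Chebyshev's inequality,

$$
\Pr[Y<2^{-ks-1}]\le4^{ks+k+1}\eta+s4^{-n}.
$$

Outside these exceptional events, a frozen group and the following run change $\Delta=\|\nu-u\|$ to

$$
\Delta'\le\delta\,2^{ks+1}(\|u\|+\Delta)\le4^{-k}(\|u\|+\Delta),
$$

provided $c$ is small enough. After $n$ or more groups, $\Delta\le\|u\|/3+4^{-kn}\le\|u\|/2$. The support of $\nu$ then covers at least three quarters of $\Omega$.

Cut the circuit in the middle of a central trainable run. Propagate forward to the cut from the input tuple, and backward to the cut from the target tuple. The two supports intersect, and a common tuple gives the required angles. For small $c$, the exceptional probabilities sum to at most $B\,2^{-c\min(p,n)}$. ∎

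We can now state the conditions for (2). Let this circuit have polynomial size, with $B\ge4n^2$ and $s\le\mathrm{polylog}(n)$. Assume that $p/s$ and $p/\log n$ exceed sufficiently large constants. Let the frozen angles be drawn from a fixed density, or let them all equal $\pi/4$ with $s\ge2$. Theorems 2 and 3, with the trivial bound $\kappa\le2n$, give

$$
\kappa(U)=\tilde\Theta\big(\min\{p/s,n\}\big)
$$

with probability $1-o(1)$.

If the frozen angles are instead multiples of $\pi/2$, the frozen gates merely permute $\Omega$ and no tuple has to be discarded. The mean of $\|\nu-u\|^2$ then falls by a factor $7/8$ at every trainable gate. Taking $k=n$, the same argument shows that $\mathcal O(n^2)$ trainable gates reach any prescribed stabilizer state with high probability. The collapse of the capacity is thus caused by the non-Clifford angles.

### C. Incompressibility

Theorem 1 also has a consequence for circuits without parameters.

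**Corollary (Nearly optimal incompressibility).** *Let $\psi$ be prepared by $M$ rotations $R_Q(\pi/4)$ about independent random axes, with $8n^2\le M\le n^{\mathcal O(1)}$. With probability $1-o(1)$, every $n$-qubit circuit preparing a state of fidelity at least $1/2$ with $\psi$ has $\Omega(nM/\log^{19}n)$ two-qubit gates. If it is a Clifford+$T$ circuit, it has $\Omega(M/\log^{18}n)$ $T$ gates.*

*Proof.* With high probability, at least $M/8$ disjoint adjacent pairs anticommute. Condition as in Sec. II A and take $\ell=\lceil\log M\rceil$.

Fix a state $\omega$. Any $\sigma$ with $\langle\omega|\sigma|\omega\rangle\ge1/4$ has entropy at most $1+3n/4$. Theorem 1 with $h=n/(40\ell^{18})$ therefore gives

$$
\Pr\big[|\langle\omega|\psi\rangle|^2\ge1/4\big]\le2^{-\Omega(nM/\ell^{18})}.
$$

States prepared by $g$ two-qubit gates have a $1/10$-net of size $2^{\mathcal O((g+n)\log(gn+n))}$. There are at most $2^{\mathcal O(ng+n^2)}$ states prepared by Clifford circuits with $g$ $T$ gates. Union bounds give both claims. ∎

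The given circuit uses $\mathcal O(nM)$ two-qubit gates and $M$ $T$ gates, so both bounds are optimal up to logarithmic factors.

## IV. Discussion

We have shown that the siloed solutions of Ref. [6] can be the only solutions, even when the circuit is deep and almost all of its gates are trainable. In this regime no initialization strategy or optimizer can succeed, because the desired states are absent from the landscape. The relevant resource is the number of trainable angles per frozen non-Clifford rotation. There is no conflict with overparameterization, since (11) becomes trivial before the circuit size is exponential in $n$.

The results have several limitations. The logarithmic exponents are large and have not been optimized, so the bounds are asymptotic. Randomness of the frozen axes is essential: a frozen single-qubit rotation next to a fully trainable single-qubit gate can simply be undone. Our treatment of $T$-type rotations needs adjacent pairs, and does not cover $T$ gates that are all separated by trainable blocks. Finally, Theorem 3 establishes that siloed solutions exist, but gives no efficient way to find them.

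## Appendix A: Biases of character sums

### 1. Good angles

A *word* of length $w$ in dimension $d$ is a sequence $\xi=((\epsilon_i,x_i))_{i\le w}$, with $\epsilon_i=\pm1$ and $x_i\in\mathbb F_2^d$. Define

$$
F_\xi(z)=\sum_i\epsilon_i\chi_{x_i}(z),\qquad b(\xi)=\mathbb E_z\cos\big(\alpha F_\xi(z)\big),\qquad M_d(w,q)=\mathbb E_\xi\,b(\xi)^q,
$$

with uniform averages. Writing each cosine as an average over a sign gives

$$
M_d(w,q)=\mathbb E\exp\Big(i\alpha\sum_{i\le w,\,j\le q}\epsilon_i\epsilon'_j\chi_{x_i}(z_j)\Big)=M_d(q,w). \tag{A1}
$$

Since $|b|\le1$, this symmetry implies $M_d(w,q)\le M_d(w',q)$ for every even $w'\le w$.

We call $\alpha$ *good* if, for every power of two $v$ with $\ell^7\le v\le2^\ell$,

$$
M_{2\ell+1}(v,v)\le2^{-v/\ell^6}. \tag{A2}
$$

**Lemma 3 (Most angles are good).** *For large $\ell$, the angle $\pi/3$ is good, and the angles that are not good form a fraction at most $1/\ell$ of $[0,2\pi)$.*

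*Proof.* Fix $v$ and put $d=2\ell+1$. Let $\mathcal B_\alpha$ be the set of words of length $v$ with $|b|\ge1-\ell^{-6}$. Call $\alpha$ *exceptional* if $\Pr(\mathcal B_\alpha)>e^{-v/\ell^5}$. A non-exceptional angle satisfies (A2) for this $v$, because

$$
M_d(v,v)\le e^{-v/\ell^5}+e^{-v/\ell^6}\le2^{-v/\ell^6}.
$$

Let $\mathbb K$ be $\mathbb Q$ or $\mathbb F_3$. Call a list $\alpha_1,\dots,\alpha_J$ with $J\le2\ell$ *separating* if every integer $y$ with $|y|\le2v$ that is nonzero in $\mathbb K$ satisfies

$$
\frac1J\sum_j|e^{i\alpha_jy}-1|^2\ge\frac1{128\,\ell^4}. \tag{A3}
$$

We claim that no separating list consists entirely of exceptional angles. Suppose that one does.

McDiarmid's inequality [15] says that a function of $v$ independent variables, changing by at most one with each variable, deviates from its mean by $a$ in a given direction with probability at most $e^{-2a^2/v}$. Apply it to the Hamming distance from $\mathcal B_{\alpha_j}$. The lower tail bounds the mean distance by $v\ell^{-5/2}/\sqrt2$. The upper tail then shows that the distance exceeds $\sqrt2\,v\ell^{-5/2}$ with probability at most $e^{-v/\ell^5}$.

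The points $x_i$ are distinct with probability at least $3/4$. We can therefore fix distinct points for which at least $2^{v-1}$ sign vectors give words within this distance of every $\mathcal B_{\alpha_j}$.

For each such word and each $j$, there are a sign and a sum $H_j$ of at most $3v\ell^{-5/2}$ signed characters such that

$$
\mathbb E_z\big|e^{i\alpha_jF_\xi(z)}\mp e^{i\alpha_jH_j(z)}\big|^2\le2\ell^{-6}.
$$

Indeed, take $H_j=F_\xi-F_{\xi'}$ for a nearest $\xi'\in\mathcal B_{\alpha_j}$. The signs and sums, for all $j$ together, have at most $2^{\mathcal O(v/\sqrt\ell)}\le2^{v/4}$ possible values. Hence a class of at least $2^{3v/4-1}$ sign vectors shares all of them.

Fix one member $\epsilon'$ of this class. For any member $\epsilon$, put $y(z)=\sum_i(\epsilon_i-\epsilon_i')\chi_{x_i}(z)$. The triangle inequality gives $\mathbb E_z|e^{i\alpha_jy(z)}-1|^2\le8\ell^{-6}$ for every $j$. By (A3), $y(z)$ is nonzero in $\mathbb K$ for at most a fraction $1024/\ell^2$ of the points $z$.

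We now use the translation argument behind finite-field uncertainty principles (see [16]). Distinct characters are linearly independent over $\mathbb K$. So there is a set of $v$ points on which the values of $y$ in $\mathbb K$ determine $\epsilon$. Every translate of this set has the same property, since translation only changes the signs of the characters.

Some translate contains at most $1024v/\ell^2$ nonzero values of $y$. Specifying the translate, these positions and these values determines $\epsilon$. The class therefore has size at most

$$
2^d(4v^2+1)^{1024v/\ell^2}=2^{\mathcal O(v/\ell)}.
$$

This contradiction proves the claim.

The single angle $\pi/3$ is separating over $\mathbb F_3$, so it is never exceptional.

Finally, suppose that the exceptional angles have measure greater than $\ell^{-2}$, and sample $J=2\ell$ of them independently. For an integer $y\ne0$, the condition $|e^{i\alpha y}-1|<\ell^{-2}/8$ has measure at most $\ell^{-2}/16$. The probability that at least half of the samples satisfy it is at most $2^J16^{-J/2}=4^{-\ell}$. A union bound over the $4v$ nonzero values of $y$ produces a separating list over $\mathbb Q$, contrary to the claim. Summing over at most $\ell$ values of $v$ completes the proof. ∎

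### 2. Amplification

**Lemma 4 (Large biases are rare).** *Let $\alpha$ be good and let $\tau\ge1$ be an integer. If $d\ge\tau\ell^{15}$ and $\tau\ell^{15}\le w\le2^\ell$, a uniform word of length $w$ in dimension $d$ satisfies*

$$
\Pr\big[|b(\xi)|\ge2^{-\tau}\big]\le2^{-3\ell w}.
$$

*Proof.* We first show that, for any length $w'$, even $q$, integer $a\ge1$, and dimensions $d''\ge2a(d'+1)$,

$$
M_{d''}(w',aq)^{1/q}\le M_{d'}(w',q)^{a/q}+2^{-d''/2}. \tag{A4}
$$

An affine map $A(z)=Tz+y$ from $\mathbb F_2^{d'}$ to $\mathbb F_2^{d''}$ pulls a word back to

$$
A^*\xi=\big((\epsilon_i\chi_{x_i}(y),\,T^{\mathsf T}x_i)\big)_i .
$$

For uniform $A$ we have $b(\xi)=\mathbb E_Ab(A^*\xi)$. Hence $b(\xi)^a=\mathbb E\prod_{j\le a}b(A_j^*\xi)$ for independent uniform maps $A_j$.

The $a(d'+1)$ columns and offsets of these maps are linearly independent, except with probability $2^{-d''/2}$. For any fixed maps with this property and uniform $\xi$, the words $A_j^*\xi$ are independent and uniform. Taking the $L^q$ norm in $\xi$ and applying Minkowski's inequality proves (A4).

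We apply (A4) on both sides of the symmetry (A1). Set

$$
a_1=4\tau\ell^6,\qquad a_2=24\ell^7,\qquad d_1=2a_1(2\ell+2).
$$

Choose a power of two $v$ with $a_1v\le w<2a_1v$. It lies in the range of (A2). The first application gives

$$
M_{d_1}(a_1v,v)^{1/v}=M_{d_1}(v,a_1v)^{1/v}\le2^{-4\tau}+2^{-d_1/2}\le2^{-3\tau}.
$$

Since $2a_2(d_1+1)=\mathcal O(\tau\ell^{14})\le d$, the second gives

$$
M_d(w,a_2v)\le M_d(a_1v,a_2v)\le\big(2^{-3\tau a_2}+2^{-d/2}\big)^v\le2^{-2\tau a_2v}.
$$

By Markov's inequality, the required probability is at most $2^{-\tau a_2v}\le2^{-3\ell w}$. ∎

## Appendix B: Proof of Lemma 2

Put $d=7\tau\ell^{15}$. If $d>n$, the claimed bound exceeds the total number of tuples. Otherwise, choose $a=\lfloor n/d\rfloor$ disjoint blocks of $d$ coordinates, and put $w_0=\lceil8t/a\rceil$. Since $t\ge n$,

$$
w_0\ge d,\qquad nw_0\le17td. \tag{B1}
$$

### 1. The set of good tuples

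Call $\mathbf u\in(\mathbb F_2^d)^t$ *regular* if every word formed by attaching signs to at least $w_0$ of its entries has $|b|<2^{-7\tau}$. Apply Lemma 4 with $7\tau$ in place of $\tau$, and sum over supports and signs. A uniform $\mathbf u$ fails to be regular with probability at most

$$
\sum_{w\ge w_0}(2t)^w2^{-3\ell w}\le2^{-w_0}.
$$

Let $\mathcal G_\tau$ consist of the tuples whose restriction to at least one block is regular. The restrictions are independent, so the complement has probability at most $2^{-aw_0}\le2^{-8t}$.

### 2. Counting within one block

Fix a regular $\mathbf u$. For $\epsilon\in\{\pm1\}^t$, define a unit vector in $L^2(\mathbb F_2^d)$, with the uniform measure, by

$$
f_\epsilon(z)=\exp\Big(-\frac{i\alpha}2\sum_i\epsilon_i\chi_{u_i}(z)\Big).
$$

If $\epsilon$ and $\epsilon'$ differ in at least $w_0$ places, regularity gives $\operatorname{Re}\langle f_\epsilon,f_{\epsilon'}\rangle<2^{-7\tau}\le2^{-2\tau-5}$.

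We claim that, for any unit vector $g$, the number of $\epsilon$ with $|\langle g,f_\epsilon\rangle|\ge2^{-\tau-1}$ is at most

$$
\lambda=2^{2\tau+7}(t+1)^{w_0}. \tag{B2}
$$

This is the usual Johnson-bound argument. Take a maximal subset of these sign vectors with pairwise distances at least $w_0$. After multiplying $g$ by a power of $i$, at least a quarter of this subset satisfies $\operatorname{Re}\langle g,f_\epsilon\rangle\ge2^{-\tau-2}$. If there are $q$ such vectors, then

$$
q^22^{-2\tau-4}\le\Big\|\sum f_\epsilon\Big\|^2\le q+q^22^{-2\tau-5},
$$

so $q\le2^{2\tau+5}$. By maximality, Hamming balls of radius $w_0$ around the subset cover all the sign vectors being counted. This proves (B2).

### 3. Counting the remaining coordinates

Fix $\mathbf y$, a block, and a regular restriction $\mathbf u$ of $\mathbf x$ to that block. The other coordinates of $\mathbf x$ form a binary $t\times n'$ matrix $X$, where $n'=n-d$.

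In (6), write $z=(z_0,z')$ with $z_0$ in the block. For fixed $z'$, the average over $z_0$ equals $\langle g_{z'},f_\epsilon\rangle$. Here $\epsilon=(-1)^{Xz'}$, and the unit vector $g_{z'}$ depends only on $\mathbf y$ and $z'$.

By (B2), there is a list $\mathcal L(z')$ of at most $\lambda$ values of $Xz'$ for which this average has modulus at least $2^{-\tau-1}$. If $|\mu(\mathbf x,\mathbf y)|>2^{-\tau}$, then $Xz'\in\mathcal L(z')$ for at least a fraction $2^{-\tau-1}$ of all $z'$.

We count such matrices by random sampling, as in the list-pruning argument of [17]. Draw $e=\max(0,n'-\tau-2)$ uniform vectors $z'$. For any matrix being counted, each successive draw satisfies its list condition and avoids the span of the previous draws with probability at least $2^{-\tau-2}$.

On the other hand, for $e$ fixed independent vectors, at most $\lambda^e2^{(\tau+2)t}$ matrices satisfy all the list conditions. Double counting bounds the number of matrices by $(2^{\tau+2}\lambda)^n2^{(\tau+2)t}$.

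Summing over the block and over $\mathbf u$, the number of tuples in Lemma 2 is at most

$$
a\,2^{dt}\,(2^{\tau+2}\lambda)^n\,2^{(\tau+2)t}.
$$

By (B1), (B2) and $n\le t\le2^\ell$, its logarithm is $\mathcal O(\tau\ell^{16}t)$. For large $\ell$ this is at most $\tau\ell^{17}t$. ∎
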